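\documentclass[leqno,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\rep}{\operatorname{rep}}

\begin{document}

\title{On the minimum and maximum weights of long linear codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The average weight of a nondegenerate linear code of length $n$ over $\F_q$ is $\theta n$, where $\theta=1-1/q$. Suppose that the code has rate $R$ and that its nonzero weights lie between $(1-\varepsilon)\theta n$ and $(1+\mu)\theta n$, with $0<\varepsilon\le 1/2$. We prove that $R=O(q\varepsilon\mu\log^{12}(q/R))$ when $n$ is large in terms of $q$ and $R$. For fixed $q$ and $\mu\le\varepsilon$, this is best possible up to the logarithmic factor.

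The same argument bounds the covering radius of a long projective code in terms of its minimum distance. At low rates over a fixed field, every such code on the Gilbert--Varshamov bound is close to the sphere-covering bound. We also deduce that minimal codes of large dimension $k$ have length at least $(q+c\sqrt q/\log^6q)k$, for an absolute constant $c>0$.
\end{abstract}

\maketitle

\section{Introduction}

Several problems in coding theory and finite geometry lead to linear codes whose weights are bounded on both sides. Minimal codes, or equivalently strong blocking sets, are an example: by \cite{3CB}, the nonzero weights of a minimal $[n,k]_q$-code lie between $(q-1)(k-1)+1$ and $n-k+1$. Let $m(k,q)$ be the least length of such a code. Scotti \cite{Scotti} and Bishnoi, D'haeseleer, Gijswijt and Potukuchi \cite{BDGP} combined the first constraint with the MRRW bound \cite{MRRW}. They obtained $m(k,q)\ge(q+x_q)k$ for large $k$, where $x_q>1.52$ stays bounded as $q$ grows. This is the best lower bound recorded in the recent paper \cite{BK}.

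It is remarked in \cite{Scotti} that one could do better with a rate bound tailored to minimal codes. The maximum weight is the natural information to add, since for a short minimal code over a large field it is very close to the average weight $\theta n$, where $\theta=1-1/q$. This leads to a general problem. How large can the rate of a nondegenerate linear code be if its nonzero weights lie in
\begin{equation}\label{eq:window}
\big[(1-\varepsilon)\theta n,\ (1+\mu)\theta n\big]\,?
\end{equation}
Denote by $R_q(\varepsilon,\mu)$ the upper limit of the largest such rate as $n\to\infty$.

For fixed $q$ and $\mu\ge\varepsilon$, random codes and the MRRW bound show that the answer is $\varepsilon^2$ up to a logarithmic factor. Less is known when $\mu$ is much smaller than $\varepsilon$. The variance of the weights, used in \cite[Section 3]{3CB}, only gives a lower bound of order $1/(qn)$ on $\varepsilon\mu$. For $q=2$, the results of \cite{CGJKR} on linear equations give a lower bound of order $k/(n\log n)$ on $\mu$, whatever the minimum distance. Delsarte's inequalities alone cannot give a rate bound below order $\varepsilon^2$. Indeed they also hold for degenerate codes, and a random code with rate of that order, padded with zero coordinates, satisfies \eqref{eq:window} with $\mu=0$.

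\medskip

In this note we settle the range $\mu\le\varepsilon\le1/2$ for fixed $q$, up to logarithmic factors. Throughout, $\log$ is the logarithm in base $2$, and $c,C$ are positive absolute constants.

\medskip

\noindent\textbf{Theorem A.} Let $0<\varepsilon\le1/2$ and $R_0>0$, and let $n$ be large enough in terms of $q$ and $R_0$. If a nondegenerate $[n,k]_q$-code of rate $R\ge R_0$ has all its nonzero weights in \eqref{eq:window}, then
$$R\le C(q-1)\,\varepsilon\mu\,\log^{12}(q/R).$$
Moreover, for $0<\mu\le\varepsilon\le1/2$,
$$\frac{\varepsilon\mu}{16\log q}\le R_q(\varepsilon,\mu)\le Cq\,\varepsilon\mu\,\log^{12}(q/\mu).$$

\medskip

The proof also produces a codeword near any prescribed word. Tiet\"av\"ainen \cite{Tiet} bounded the covering radius in terms of the dual distance (see also \cite{Bazzi}). In the next result the dual distance only has to be at least $3$, and the minimum distance takes over its role.

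\medskip

\noindent\textbf{Theorem B.} Let $\varepsilon$, $R_0$ and $n$ be as in Theorem A. Every projective $[n,k,d]_q$-code of rate $R\ge R_0$ with $d\ge(1-\varepsilon)\theta n$ has covering radius at most
$$\Big(1-\frac{cR}{(q-1)\,\varepsilon\log^{12}(q/R)}\Big)\theta n.$$

\medskip

For fixed $q$, a code on the Gilbert--Varshamov bound has $\varepsilon=O_q(\sqrt R)$. If it is projective, long and of low rate, its covering radius is therefore below $\theta n$ by $\Omega_q(n\sqrt R/\log^{12}(q/R))$. By the sphere-covering bound, no code of that rate gains more than $O_q(n\sqrt R)$.

Returning to minimal codes, we get an unbounded improvement of $x_q$.

\medskip

\noindent\textbf{Theorem C.} For every prime power $q$ and every $k$ large enough in terms of $q$,
$$m(k,q)\ge\Big(q+\frac{c\sqrt q}{\log^6q}\Big)k.$$

\medskip

We start from the spectral proofs of the MRRW bound by Friedman and Tillich \cite{FT} and by Navon and Samorodnitsky \cite{NS}. There, a nonnegative test function on a ball in a Cayley graph gives a large eigenvalue, that is, a light codeword. A heavy codeword corresponds to a negative eigenvalue, and requires a test function with signs. Linear relations between the columns of the code may then cancel the main term. We show that, in a suitable quotient and at a suitable radius, too many relations would produce a codeword that is too light.

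\bigskip

\noindent\textbf{Outline:} Section 2 fixes notation and gives two lemmas on shifts of probability distributions. Section 3 proves a lower bound for signed character sums, which is the main step. In Section 4 we give the matching construction and deduce Theorems A, B and C.

\section{Preliminaries}

The constants implied by $O$, $\ll$ and $\gg$ are absolute. We write $H$ for Shannon entropy, in bits.

\subsection{Linear codes}
Let $\C$ be an $[n,k,d]_q$-code, of rate $R=k/n$, and let $x_1,\dots,x_n\in G=\F_q^k$ be the columns of a generator matrix. Columns are always counted with multiplicity. The code is \emph{nondegenerate} if no column is zero, and \emph{projective} if moreover no two columns are proportional. We associate to $\C$ the multiset
$$S=\{\lambda x_i\mid \lambda\in\F_q^*,\ 1\le i\le n\},\qquad N=|S|=(q-1)n.$$

Fix a nontrivial additive character $\omega$ of $\F_q$. The character $\chi(x)=\omega(f\cdot x)$ of $G$ corresponds to the codeword $c_\chi=(f\cdot x_i)_i$, and
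\begin{equation}\label{eq:char}
\sum_{s\in S}\chi(s)=N-q\wt(c_\chi)=N\Big(1-\frac{\wt(c_\chi)}{\theta n}\Big).
\end{equation}
Thus $d\ge(1-\varepsilon)\theta n$ means that this sum is at most $\varepsilon N$ for every $\chi\ne1$.

\begin{definition}
A \emph{signing} is a map $\sigma$ from $G$ to the complex unit circle such that $\sigma(-x)=\overline{\sigma(x)}$. We put
$$M(\sigma)=\max_\chi\sum_{s\in S}\sigma(s)\chi(s),$$
where $\chi$ runs over all characters of $G$.
\end{definition}

These sums are real. If $\C$ is nondegenerate their average is zero, so $M(\sigma)\ge0$.

\subsection{Minimal codes}
A code is \emph{minimal} if the support of a nonzero codeword contains that of another only when the two are proportional. We use the following facts.

\begin{theorem}[{\cite[Proposition 1.5, Theorems 2.8 and 2.14]{3CB}}]\label{thm:minimal}
A minimal $[n,k,d]_q$-code has $d\ge(q-1)(k-1)+1$ and $n\ge(q+1)(k-1)$, and all its weights are at most $n-k+1$.
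\end{theorem}

\subsection{Shifts of a distribution}
Let $P$ be a probability distribution on a finite vector space over $\F_q$, and let $v$ be a vector. We measure the overlap of $P$ with its shift by $v$ in two ways:
$$A(P,v)=\sum_z\sqrt{P(z)P(z+v)},\qquad \beta(P,v)=\sum_z\min\big(P(z),P(z+v)\big).$$
Both are even in $v$, and $\beta\le A\le\sqrt{2\beta}$ by the Cauchy--Schwarz inequality. Since $\beta$ is concave in $P$, we have $\beta(P*P',v)\ge\beta(P,v)$ for every distribution $P'$.

\begin{lemma}\label{lem:shift}
Let $v\ne0$ and $\beta=\beta(P,v)$.
\begin{enumerate}
\item For every integer $K\ge1$ we have $\beta(P^{*K},v)\ge\frac14\min(1,K\beta)$.
\item Reducing $P$ modulo $\langle v\rangle$ lowers its entropy by at least $\beta$.
\item If $P$ is uniform on a set $B$, reducing $B$ modulo $\langle v\rangle$ lowers $\log|B|$ by at least $\beta/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
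Let $p(z)=\min(P(z),P(z+v))$, and let $U$ be uniform on $\{0,v\}$. Then $p*U\le P$, so $P=\beta\,P_1*U+(1-\beta)P_2$ for some distributions $P_1,P_2$. Hence $P^{*K}$ has a component of the form $P_3*U$, with weight $1-(1-\beta)^K\ge\frac12\min(1,K\beta)$. As $\beta(U,v)\ge\frac12$, this gives (1).

The entropy loss in (2) is a conditional entropy. It is therefore nonnegative and concave in $P$, and it equals $1$ for each translate of $U$. This gives (2). For (3), at least $\beta|B|$ elements of $B$ share their image with another one, so the image has size at most $(1-\beta/2)|B|$.
\end{proof}

The next lemma is the mechanism of \cite{FT,NS}. It is the only way in which the minimum distance enters Section 3.

\begin{lemma}\label{lem:small}
Suppose that $d\ge(1-\varepsilon)\theta n$ with $\varepsilon>0$. Let $V$ be a subspace of $G$ and $P$ a distribution on $G/V$. If $P(B)\ge1-\delta$ for a set $B$ with $|B||V|\le q^{k/2}$, then
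$$\sum_{s\in S}A(P,s)\le\big(\varepsilon+q^{-k/2}+2\sqrt\delta\big)N.$$
In particular, a subspace of dimension at most $k/2$ contains at most $(\varepsilon+q^{-k/2})n$ columns.
\end{lemma}

\begin{proof}
Let $f=\sqrt P\,\mathbf 1_B$. Then $A(P,s)\le\sum_zf(z)f(z+s)+2\sqrt\delta$. By \eqref{eq:char}, the sum of the shifts by elements of $S$ has eigenvalue $N$ on constant functions, and its other eigenvalues are at most $\varepsilon N$. The projection of $f$ on the constants has squared norm at most $|B|/|G/V|\le q^{-k/2}$. This proves the inequality. For the last claim, take $P$ to be a point mass.
\end{proof}

\section{The asymptotic lower bound}

This section is devoted to the following result.

\begin{theorem}\label{thm:main}
Let $0<\varepsilon\le1/2$ and $R_0>0$, and let $n$ be large enough in terms of $q$ and $R_0$. Let $\C$ be a nondegenerate $[n,k,d]_q$-code with $R\ge R_0$ and $d\ge(1-\varepsilon)\theta n$. Then every signing satisfies
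$$M(\sigma)\gg\frac{k}{\varepsilon\log^{12}(q/R)}.$$
\end{theorem}

We first show that $M(\sigma)$ is large if some quotient of $G$ contains a ball that grows quickly and has small overlap with its shifts. We then prove a lemma which forces balls to grow. Finally we choose the quotient and the radius.

\subsection{From balls to codewords}
The test function below attaches a phase to one shortest representation of each vector. Shortest representations are used for a related purpose in \cite[Lemma 4]{CFG}. The parameter $\rho$ plays the same role as in the Riesz products of the theory of Sidon sets (see \cite{Drury}).

\begin{lemma}\label{lem:round}
Let $\C$ be nondegenerate and let $V$ be a subspace of $G$. Let $T$ be a set of nonzero vectors of $G/V$, closed under nonzero scalars, each of which is the image of at least $m\ge1$ elements of $S$. Let $B_r$ be the set of sums of at most $r$ elements of $T$, and put $\beta_r(v)=|B_r\cap(B_r+v)|/|B_r|$. If $g=|B_{r+1}|/|B_r|\ge2$, then for every signing and every $\rho\in[0,1]$,
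$$4M(\sigma)\ge\rho\,r\sqrt g-\frac{\rho^2}{m}\Big(\frac{2N}{\sqrt g}+\sum_{s\in S\setminus V}\big(\beta_r(s)+\beta_{r+1}(s)\big)\Big).$$
\end{lemma}

\begin{proof}
Write $G=V\oplus U$ and identify $G/V$ with $U$. Let $\xi$ be a uniformly random character of $V$. For $u\in U$, let $m_u$ be the number of elements of $S$ in $u+V$, and put
$$a_u=\sum_{s\in S,\ s-u\in V}\sigma(s)\xi(s-u).$$
For each character $\chi$ of $U$, the sum $\sum_ua_u\chi(u)$ is one of those defining $M(\sigma)$. By Parseval's identity, every $f:U\to\mathbb C$ therefore satisfies
\begin{equation}\label{eq:parseval}
\sum_{u,z\in U}a_uf(z)\overline{f(z+u)}\le M(\sigma)\sum_{z\in U}|f(z)|^2.
\end{equation}

We have $a_{-u}=\overline{a_u}$, $|a_u|\le m_u$ and $\E a_0=0$. By orthogonality, $\nu_u=\E|a_u|^2$ is the sum of the squared multiplicities in $S$ of the vectors of $u+V$, so $\nu_u\ge m_u$. For $u\in T$ put $b_u=a_u/\sqrt{m_u\nu_u}$. Then $b_{-u}=\overline{b_u}$ and
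\begin{equation}\label{eq:b}
|b_u|\le1,\qquad \E|b_u|^2\le1/m,\qquad \E\,a_u\overline{b_u}\ge1.
\end{equation}

Give the elements of $T$ costs in $(1,1+1/k)$ which are linearly independent over $\mathbb Q$. For $z$ in the span of $T$, let $\rep(z)$ be the unique cheapest multiset of elements of $T$ with sum $z$. Some representation has at most $k$ terms, so $\rep(z)$ is a shortest one. In particular it has no repeated element. By uniqueness, $\rep(z-u)=\rep(z)\setminus\{u\}$ for each $u\in\rep(z)$.

Given $\xi$, choose independent random complex numbers $\zeta_u$, for $u\in T$, of modulus $1$ and mean $\rho b_u$. Define
$$\psi=\frac{\mathbf 1_{B_r}}{\sqrt{|B_r|}}+\frac{\mathbf 1_{B_{r+1}}}{\sqrt{|B_{r+1}|}},\qquad f(z)=\psi(z)\prod_{u\in\rep(z)}\zeta_u,$$
with $f=0$ outside $B_{r+1}$. The right side of \eqref{eq:parseval} is at most $4M(\sigma)$. We take the expectation of the left side. The terms with $u=0$ contribute $0$. For $u\ne0$, the sets $\rep(z)$ and $\rep(z+u)$ are different, and there are two cases.

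Suppose that their symmetric difference has one element. Then $\rep(z+u)$ is obtained from $\rep(z)$ by adding $u$ or by removing $-u$. Either way the term has expectation
$$\rho\,\psi(z)\psi(z+u)\,\E\,a_u\overline{b_u}\ge\rho\,\psi(z)\psi(z+u).$$
Each element of $B_{r+1}\setminus B_r$ gives $2(r+1)$ such terms, joining it to $B_r$. There are at least $|B_{r+1}|/2$ such elements, so this case contributes at least $\rho\,r\sqrt g$.

Suppose now that the symmetric difference contains two elements $u',u''$. By \eqref{eq:b} and the Cauchy--Schwarz inequality, the expectation has modulus at most
$$\rho^2m_u\,\psi(z)\psi(z+u)\,\E|b_{u'}b_{u''}|\le\frac{\rho^2m_u}{m}\psi(z)\psi(z+u).$$
Since $\sum_z\psi(z)\psi(z+u)\le\beta_r(u)+\beta_{r+1}(u)+2/\sqrt g$, summing over $u\ne0$ finishes the proof.
\end{proof}

\subsection{Sparse sums}
Let $y_1,\dots,y_t$ be vectors and let $0<\tau\le1/(2q)$. Let $h\in\F_q^t$ have independent coordinates, each taking every nonzero value with probability $\tau$. We call $X=\sum_ih_iy_i$ the \emph{$\tau$-sparse sum} of the $y_i$. Each value of $h_j$ has probability at least $\tau$, so the law $P$ of $X$ satisfies
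\begin{equation}\label{eq:step}
P(z+\lambda y_j)\ge\tau P(z)\qquad\text{for all }z,\lambda,j.
\end{equation}

Suppose that the $y_i$ are nonzero and pairwise nonproportional. For $a=\lambda y_i$ with $\lambda\ne0$, put
$$\pi_a(z)=\Pr(h_i=\lambda\mid X=z),\qquad \eta_a=\tau^{-1}\,\E\big[\pi_a(X)\mathbf 1_{h_i\ne\lambda}\big]\in[0,1].$$
Thus $\eta_a$ measures how often $a$ is wrongly believed to occur in the sum. In the absence of relations, and while $K\tau$ is small, $A(P^{*K},a)$ grows like $\sqrt K$. The next lemma shows that the contribution of wrong beliefs grows like $K$. This difference is what leads to the product $\varepsilon\mu$ in Theorem A.

\begin{lemma}\label{lem:amplify}
In this setting, suppose that $\beta(P,v)\le1/K$ for every $v\ne0$. If $\eta_a>0$, then
$$A(P^{*K},a)^2\gg\frac{\min(\eta_a,\ \eta_a^2K^2\tau)}{\log(1/(\eta_a\tau))}.$$
\end{lemma}

\begin{proof}
Put $\phi(h)=\pi_a(X)\mathbf 1_{h_i\ne\lambda}\in[0,1]$ and $\alpha=\E\phi=\eta_a\tau\le1/4$. The law $P_j$ of $X-h_jy_j$ satisfies $P_j\le2P$, so
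\begin{equation}\label{eq:post}
\pi_a(z)=\frac{\tau P_i(z-a)}{P(z)}\le\frac{2\tau P(z-a)}{P(z)}.
\end{equation}

We first show that no single coordinate has much effect on $\phi$. Let $b=\nu y_j$ with $\nu\ne0$. If $b=a$, then $(j,\nu)=(i,\lambda)$ and $\E[\phi\mid h_j=\nu]=0$. Otherwise \eqref{eq:step} and \eqref{eq:post} give
$$\E[\phi\mid h_j=\nu]\le2\sum_zP(z)\pi_a(z+b)\le2\sum_z\min\big(P(z),2P(z+b-a)\big)\le\frac4K.$$
Also $\E[\phi\mid h_j=0]\le2\alpha$. So the independent centred variables $\E[\phi\mid h_j]-\alpha$ have modulus at most $\kappa=\alpha+4/K$.

Let $\Gamma$ be their sum, and let $D=\E\Gamma^2=\E[\phi\Gamma]$. We bound $D$ as in the usual level-one inequality (see \cite[Chapter 5]{OD}). Put $x=1/(2\kappa)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\E e^{x\Gamma}\le e^{x^2D}$. Jensen's inequality for the density $\phi/\alpha$ gives
$$e^{xD/\alpha}\le\alpha^{-1}\E[\phi e^{x\Gamma}]\le\alpha^{-1}e^{x^2D}.$$
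As $x\le1/(2\alpha)$, it follows that $D\le4\kappa\alpha\ln(1/\alpha)$.

Let $h^+$ be the sum of independent copies $h^{(1)}=h,h^{(2)},\dots,h^{(K)}$, and put $F=\E[\phi(h)\mid h^+]$. For a centred function $p$ of one coordinate, symmetry gives
$$\E[p(h_j)\mid h_j^+]=\frac1K\,\E\Big[\sum_{l=1}^Kp(h_j^{(l)})\Bigm| h_j^+\Big].$$
Hence conditioning multiplies its second moment by at most $1/K$, as observed in \cite{DKS}. Write $\phi=\sum_J\phi_J$ for the orthogonal decomposition in which $\phi_J$ depends only on the coordinates in $J$ and is centred in each of them. The pairs $(h_j,h_j^+)$ are independent, so
$$\E F^2\le\sum_JK^{-|J|}\,\E\phi_J^2\le\alpha^2+\frac DK+\frac\alpha{K^2}\ll\Big(\alpha^2+\frac\alpha{K^2}\Big)\log\frac1\alpha.$$

Finally, $Z=\sum_jh_j^+y_j$ has law $Q=P^{*K}$. The ratio $\ell=P(X-a)/P(X)$ satisfies $\E[\ell\mid Z]=Q(Z-a)/Q(Z)$, and $\ell\ge\phi/(2\tau)$ by \eqref{eq:post}. Since $Z$ is a function of $h^+$, Jensen's inequality gives
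$$A(Q,a)=\E\sqrt{\E[\ell\mid Z]}\ge\E\sqrt{\E[\ell\mid h^+]}\ge\frac{\E\sqrt F}{\sqrt{2\tau}}.$$
By H\"older's inequality, $(\E\sqrt F)^2\ge(\E F)^3/\E F^2=\alpha^3/\E F^2$. The lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Put
$$L=L_0+\log(q/R),\qquad W=k/L^8,$$
where $L_0$ is a large absolute constant. We will show that $M(\sigma)\gg k/(\varepsilon L^{12})$. Note that $L$ is bounded in terms of $q$ and $R_0$. The notation $o(\cdot)$ refers to $n\to\infty$ with these two fixed.

Applying Lemma \ref{lem:small} to the span of $\lfloor k/2\rfloor$ columns shows that $\varepsilon\ge R_0/3$. The number of sums of at most $2W$ elements of $S$ is at most $(eN/(2W))^{2W}\le2^{4LW}\le q^{k/4}$. So Lemma~\ref{lem:small} gives
\begin{equation}\label{eq:spectral}
\sum_{s\in S}A(P,s)\le2\varepsilon N
\end{equation}
whenever $\dim V\le k/4$ and $P$ is a distribution on $G/V$ giving probability at least $1-1/W$ to such sums. By Chebyshev's inequality, this applies to sparse sums of columns and to their convolution powers, provided the expected total number of nonzero terms is at most $W$.

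\medskip

\noindent\emph{Step 1: proportional columns.}
Given a subspace $V$, group the columns outside $V$ into \emph{classes} of columns that are proportional modulo $V$. Let $m_V(i)$ be the size of the class of $x_i$, with $m_V(i)=\infty$ if $x_i\in V$. This number is nondecreasing in $V$. Put
$$\Psi(V)=\frac1n\sum_{i=1}^n\log\min\big(m_V(i),32/R\big)\in[0,L].$$
Start from the zero subspace. As long as adding at most $k/L^3$ dimensions can raise $\Psi$ by at least $1/(32L)$, do so. After at most $32L^2$ steps we stop at a subspace $V_0$, and $\dim V_0\le k/8$.

Modulo $V_0$, fewer than $k/8$ classes have size greater than $8/R$. Together with $V_0$ they span at most $k/4$ dimensions, and by Lemma \ref{lem:small} this span contains at most $3n/4$ columns. Divide the other classes into at most $L$ dyadic ranges of sizes. We find $m\le8/R$ and $t$ classes with sizes in $[m,2m)$ such that
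\begin{equation}\label{eq:mt}
mt\ge\frac n{8L},\qquad\text{and hence}\qquad t\ge\frac k{64L}.
\end{equation}
Choose columns $y_1,\dots,y_t$ representing these classes, and put $N_0=(q-1)t$. Modulo $V_0$ their $N_0$ nonzero multiples are distinct, and each is the image of at least $m$ elements of $S$.

We record the following property.
\begin{itemize}
\item[$(*)$] If $V\supseteq V_0$ and $\dim V/V_0\le k/L^3$, then at least $t/2$ of the $y_i$ are nonzero and pairwise nonproportional modulo $V$.
\end{itemize}
Otherwise more than $t/2$ of our classes would fall into $V$ or merge with another of them. For each column in such a class, the term of $\Psi$ would rise by at least $\log(3/2)>1/2$. By \eqref{eq:mt}, $\Psi$ would rise by at least $1/(32L)$, contrary to the choice of $V_0$.

\medskip

\noindent\emph{Step 2: the parameters.}
Put
$$\gamma=\varepsilon L^3,\qquad K=\lceil\gamma^2N_0/W\rceil,\qquad w=W/K,\qquad\tau=w/N_0.$$
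By \eqref{eq:mt} we have $q\tau\le qW/N_0\le128/L^7$. Apply \eqref{eq:spectral} to the $(W/N_0)$-sparse sum of the $y_i$ modulo $V_0$. With \eqref{eq:step}, it gives $mN_0\sqrt{W/N_0}\le2\varepsilon N$, so $\sqrt{W/N_0}\le16\varepsilon L\le\gamma$. Since $K^2\tau=KW/N_0$, we obtain
\begin{equation}\label{eq:gamma}
\gamma\le K\sqrt\tau\le2\gamma.
\end{equation}
In particular $\sqrt\tau=W/(N_0K\sqrt\tau)\ge k/(NL^{11})$, so $\log(1/\tau)\le3L$. It follows that $w/n$ is bounded below in terms of $q$ and $R_0$.

\medskip

\noindent\emph{Step 3: the quotient.}
Let $Q_0$ be the $K$-th convolution power of the law of the $\tau$-sparse sum of $y_1,\dots,y_t$. Let $B_r$ be the set of sums of at most $r$ multiples of the $y_i$. Among the subspaces containing $V_0$, choose $V$ minimising
$$\Phi(V)=\dim V/V_0+L^3H(Q_0\bmod V)+\frac{2K}{\lfloor w\rfloor}\sum_{r=1}^{\lfloor w\rfloor}\log|B_r\bmod V|.$$
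Both $H(Q_0)/K$ and $\log|B_r|$, for $r\le w$, are at most $w\log(e/\tau)\le4Lw$. Therefore
$$\dim V/V_0\le\Phi(V_0)\le4L^4W+8LW\le k/L^3.$$
So $(*)$ and \eqref{eq:spectral} apply to $V$. From now on we work in $G/V$.

Define $\beta_r$ as in Lemma \ref{lem:round}, and let $\bar\beta$ be the average of $\beta_1,\dots,\beta_{\lfloor w\rfloor}$. Comparing $V$ with $V+\langle v\rangle$ and using parts (2) and (3) of Lemma \ref{lem:shift}, we get
\begin{equation}\label{eq:flat}
\beta(Q_0,v)\le L^{-3}\quad\text{and}\quad\bar\beta(v)\le1/K\qquad\text{for all nonzero }v\in G/V.
\end{equation}

\medskip

\noindent\emph{Step 4: the balls have small overlaps.}
Let $P_B$ be the average of the uniform distributions on $B_1,\dots,B_{\lfloor w\rfloor}$. By concavity, $\beta(P_B,v)\ge\bar\beta(v)$. Lemma \ref{lem:shift}(1) and \eqref{eq:flat} then give $A(P_B^{*K},s)\ge K\bar\beta(s)/4$ for $s\notin V$. As $P_B^{*K}$ is supported on sums of at most $W$ elements of $S$, \eqref{eq:spectral} and \eqref{eq:gamma} yield
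\begin{equation}\label{eq:overlap}
\sum_{s\in S\setminus V}\bar\beta(s)\le\frac{8\varepsilon N}K\le N\sqrt\tau.
\end{equation}

\medskip

\noindent\emph{Step 5: the balls are large.}
By $(*)$, we may assume that $y_1,\dots,y_{t_1}$ are nonzero and pairwise nonproportional, with $t_1\ge t/2$. Let $X=\sum_{i\le t_1}h_iy_i$ be their $\tau$-sparse sum, with law $P$, and put $Q=P^{*K}$. The expected weight of $h$ is $w_1=(q-1)t_1\tau\in[w/2,w]$.

Since $Q$ is a convolution factor of $Q_0$, \eqref{eq:flat} gives $\beta(Q,v)\le L^{-3}$ for $v\ne0$. Hence $A(Q,v)^2\le2L^{-3}$, and $\beta(P,v)\le1/K$ by Lemma \ref{lem:shift}(1). So Lemma \ref{lem:amplify} applies. When $\eta_a\ge1/L$, it gives
$$A(Q,a)^2\gg L^{-1}\min(\eta_a,\eta_a^2\gamma^2).$$
If $L_0$ is large the minimum cannot be $\eta_a$, because $A(Q,a)^2\le2L^{-3}$. Thus for every $a$,
$$\eta_a\le\frac1L+O\Big(\frac{\sqrt L}{\gamma}A(Q,a)\Big).$$
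By \eqref{eq:spectral} and \eqref{eq:mt}, the average of $A(Q,a)$ over the $(q-1)t_1$ vectors $a=\lambda y_i$ is at most $32\varepsilon L$. The average of $\eta_a$ is therefore at most $1/L+O(L^{-3/2})\le2/L$.

Let $h'$ be a conditionally independent copy of $h$ given $X$. If $h_i\ne h_i'$, one of the two is nonzero, so by symmetry
$$\E\wt(h-h')\le2\sum_i\sum_{\lambda\ne0}\Pr(h_i'=\lambda\ne h_i)=2\tau\sum_a\eta_a\le\frac{4w_1}L.$$
By subadditivity of entropy, a random vector of $\F_q^{t_1}$ with expected weight at most $b\le t_1$ has entropy at most $b\log(e(q-1)t_1/b)$. Hence
$$H(h\mid X)=H(h\mid X,h')\le H(h-h')\le\frac{4w_1}L\log\frac{eL}{4\tau}\le16w_1.$$
As $H(h)\ge w_1\log(1/\tau)$, we get $H(X)\ge w_1\log(1/\tau)-16w_1$.

Put $r_1=\lceil w_1+w_1^{2/3}\rceil$, so that $w/2\le r_1\le2w$. By Chebyshev's inequality, $X\in B_{r_1}$ with probability $1-o(1)$, so $H(X)\le\log|B_{r_1}|+o(n)$. By the end of Step 2, $o(n)=o(w)$. For large $n$ we conclude that
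\begin{equation}\label{eq:ball}
\log|B_{r_1}|\ge r_1\log(1/\tau)-O(w).
\end{equation}

\medskip

\noindent\emph{Step 6: the radius.}
Put $g_r=|B_{r+1}|/|B_r|$. Each element of $B_{r+1}\setminus B_r$ arises in at least $r+1$ ways by adding a nonzero multiple of some $y_i$ to an element of $B_r$. So for $r<r_1$ we have $g_r\le1+N_0/(r+1)\le2N_0/(r+1)$. The numbers
$$\delta_r=\log\frac{2N_0}{(r+1)g_r}$$
are therefore nonnegative, and by \eqref{eq:ball},
$$\sum_{r=0}^{r_1-1}\delta_r=\log\frac{(2N_0)^{r_1}}{r_1!\,|B_{r_1}|}\le r_1\log\frac{4e}\tau-\log|B_{r_1}|=O(w).$$
Combine this with \eqref{eq:overlap} and average over the integers $r\in[w/4,w/2)$. We find one such $r$ for which both
$$g_r\gg1/\tau\qquad\text{and}\qquad\sum_{s\in S\setminus V}\big(\beta_r(s)+\beta_{r+1}(s)\big)\ll N\sqrt\tau.$$
In particular $g_r\ge2$ if $L_0$ is large.

Apply Lemma \ref{lem:round}, with $T$ the set of nonzero vectors of $G/V$ that are multiples of some $y_i$. Using $w=N_0\tau$ and $N/m\le8LN_0$, we obtain absolute constants $c_1,c_2>0$ such that
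$$M(\sigma)\ge N_0\sqrt\tau\,(c_1\rho-c_2L\rho^2)\qquad\text{for all }\rho\in[0,1].$$
Take $\rho=c_1/(2c_2L)$. By \eqref{eq:gamma},
$$M(\sigma)\gg\frac{N_0\sqrt\tau}L=\frac W{LK\sqrt\tau}\ge\frac W{2L\gamma}=\frac k{2\varepsilon L^{12}}.$$
Since $q/R\ge2$ we have $L\ll\log(q/R)$, and the theorem follows. \qed

\section{Weights, covering radius and short minimal codes}

\subsection{Codes with small maximum weight}
The matching construction is a random code concatenated with a simplex code. Direct sums of simplex codes serve a similar purpose in \cite[Remark 3]{CFG}.

\begin{proposition}\label{prop:construction}
Let $0<\mu\le\varepsilon\le1/2$. There are arbitrarily long projective codes over $\F_q$ of rate at least $\varepsilon\mu/(16\log q)$ whose nonzero weights lie in \eqref{eq:window}.
\end{proposition}

\begin{proof}
Choose $j$ with $8/\mu\le q^j<8q/\mu$. Let $l$ be large and $k=\lfloor\varepsilon l/\log q\rfloor$. Apply $l$ independent uniformly random linear maps $\F_q^k\to\F_q^j$ to the message, and encode each image with the simplex code of dimension $j$. The length is $n=l(q^j-1)/(q-1)$. A message killed by exactly $z$ of the maps has weight
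$$(l-z)q^{j-1}=\Big(1-\frac zl\Big)\Big(1+\frac1{q^j-1}\Big)\theta n.$$
This lies in \eqref{eq:window} when $z\le\varepsilon l$. By the Chernoff bound, the probability that some nonzero message has $z>\varepsilon l$ is at most $q^k(e/(\varepsilon q^j))^{\varepsilon l}\le(e/4)^{\varepsilon l}=o(1)$.

With probability at least $1-l^2q^{2j-k}=1-o(1)$, any two of the maps are jointly surjective, and then the code is projective. The rate tends to $\varepsilon(q-1)/((q^j-1)\log q)>\varepsilon\mu/(16\log q)$.
\end{proof}

\begin{proof}[Proof of Theorem A]
Take $\sigma=-1$. By \eqref{eq:char}, the bound on the maximum weight gives $M(\sigma)\le\mu N$. Theorem \ref{thm:main} now gives the first inequality.

Suppose that $\mu\le\varepsilon$. Codes with $R\le\mu^2$ satisfy $R\le\varepsilon\mu$. For the others, apply the first inequality with $R_0=\mu^2$ and note that $\log(q/R)\le2\log(q/\mu)$. This proves the upper bound on $R_q(\varepsilon,\mu)$. The lower bound is Proposition \ref{prop:construction}.
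\end{proof}

\subsection{The covering radius}

\begin{proof}[Proof of Theorem B]
Let $y\in\F_q^n$. Since the code is projective, the vectors $\lambda x_i$ with $\lambda\ne0$ are distinct. So we may define a signing by $\sigma(\lambda x_i)=\omega(-\lambda y_i)$, and $\sigma=1$ outside $S$. As in \eqref{eq:char},
$$\sum_{s\in S}\sigma(s)\chi(s)=N\Big(1-\frac{\wt(c_\chi-y)}{\theta n}\Big).$$
Hence some codeword is at distance $(1-M(\sigma)/N)\theta n$ from $y$, and Theorem \ref{thm:main} applies.
\end{proof}

\begin{remark}
Let $q=2$. The all-one word is at distance at least $(1-\mu)n/2$ from the codes of Proposition \ref{prop:construction}. Thus Theorem B is sharp up to the logarithmic factor for rates below a constant multiple of $\varepsilon^2$. Projectivity cannot be dropped: after repeating every coordinate twice, the word $0101\cdots01$ is at relative distance $1/2$ from all codewords.
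\end{remark}

\subsection{Short minimal codes}

\begin{proof}[Proof of Theorem C]
Take a minimal code of length $n=m(k,q)=(q+x)k$. It is nondegenerate, since a zero coordinate could be deleted. By Theorem \ref{thm:minimal}, $x\ge1/2$ for large $k$. Taking $c$ small, we may therefore assume that $q\ge16$ and $x\le\sqrt q$. Then $R\ge1/(2q)$.

For large $k$, Theorem \ref{thm:minimal} gives
$$1-\frac d{\theta n}\le\frac x{q+x}+\frac1k\le\frac{2x}q\le\frac12,\qquad\frac{n-k+1}{\theta n}-1=\frac{xk/q+1}{\theta n}\le\frac{2x}{q(q-1)}.$$
So Theorem A applies with $\varepsilon=2x/q$ and $\mu=2x/(q(q-1))$. It yields
$$\frac1{2q}\ll\frac{x^2}{q^2}\log^{12}q,$$
that is, $x\gg\sqrt q/\log^6q$.
\end{proof}

\begin{remark}
Theorem C cannot be deduced from the minimum distance alone, even with an optimal rate bound. For large $q$, a random code of length $(q+O(\log q))k$ already has distance greater than $(q-1)k$, by the Chernoff bound.
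\end{remark}

We have not tried to optimise the exponent $12$. The MRRW bound, which covers the case $\mu=\varepsilon$, has a single logarithm. This suggests the following.

\begin{question}
For fixed $q$, is $R_q(\varepsilon,\mu)=O_q(\varepsilon\mu\log(1/\mu))$ whenever $0<\mu\le\varepsilon\le1/2$?
\end{question}

\end{document}
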